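# Minimax Prediction of Nonexpansive Systems with Unknown Dynamics and Hidden States

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Problem definition:** Forecasters often face systems whose state is hidden, whose dynamics are unknown and nonlinear, and whose memory does not fade. A standard model takes the state to be bounded in $\mathbb R^d$, with 1-Lipschitz transition and observation maps. Existing guarantees for this model depend on a condition number of the individual system and leave the worst-case rate open. **Methodology/Results:** We determine that rate. It is governed by the effective dimension $D=\lfloor d/2\rfloor+1$. For every fixed $d\ge2$, the minimax squared error at time $t$ without noise is of order $t^{-2/D}$. With observation noise of level $\sigma$, the minimax cumulative squared error over $T$ rounds is of order $T^{1-2/D}+\sigma^{4/(D+2)}T^{D/(D+2)}$. This holds up to constants for $d\ge4$ and up to logarithms for $d=2,3$. Both results follow from a sharp finite-time recurrence theorem for nonexpansive maps. **Managerial implications:** The optimal forecasters copy or average past observations. They need no model of the system and no knowledge of its dimension or noise level.

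## 1. Introduction

Hidden-state dynamical systems underlie sequence prediction in control, health monitoring and machine learning. The marginally stable case is especially difficult, because the initial state can influence the observations indefinitely. For linear systems this case has a mature theory. For nonlinear systems, Dogariu et al. (2026) study bounded trajectories with 1-Lipschitz transition and observation maps, and bound the error through a condition number of the particular system. Hazan et al. (2025) propose measuring a class of systems by its *burn-in time*, after which every prediction is accurate, and name nonlinear systems as a direction for research.

Together these works raise a question that neither answers: how long must a $d$-dimensional nonexpansive system be observed before it can be predicted to absolute error $\varepsilon$? A volume argument suggests $\varepsilon^{-d}$ steps, since by then the state must return near an earlier position. The asymptotic theory suggests $\varepsilon^{-\lfloor d/2\rfloor}$ steps, since every trajectory approaches an orbit of an isometry. We show that the answer is $\varepsilon^{-\lfloor d/2\rfloor-1}$.

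Our starting point is an observation that Li et al. (2025, Lemma 1) use for bandits with habituation and recovery. Under nonexpansive dynamics two trajectories never move apart, so agreement in the past controls error in the present. They compare two candidate trajectories of a known system. We compare one trajectory of an unknown system with its own delayed copies. A delay that matches the state once then matches it forever, and prediction reduces to counting such delays.

### 1.1. Applications in long-term monitoring

Consider a participant on a fixed daily treatment regimen. The day-to-day evolution of their latent state may combine slow habituation with several recurring rhythms, while a sensor reports one nonlinear function of that state. The analyst may believe that small differences in state are not amplified, yet know neither map. Our results quantify what this belief alone provides.

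### 1.2. Contributions

1. We prove that between times $n$ and $2n$, a nonexpansive trajectory in the unit ball is covered by $O_d(\varepsilon^{-D})$ sets of diameter $\varepsilon$, where $D=\lfloor d/2\rfloor+1$. No smoothness, invertibility or convergence rate is assumed.

2. We give a forecaster whose squared error is $O_d(t^{-2/D})$ at every time $t$, and a matching lower bound. This determines the burn-in time of the deterministic class of Dogariu et al. (2026).

3. We determine the minimax cumulative error under observation noise, with one algorithm that adapts to both $d$ and $\sigma$.

### 1.3. Literature review

We draw on work about learning dynamical systems (Section 1.3.1), recurrence (Section 1.3.2), and adaptive filtering (Section 1.3.3).

#### 1.3.1. Learning dynamical systems

Spectral filtering (Hazan et al. 2017) predicts symmetric linear systems without identifying them. The closest work to ours is Dogariu et al. (2026), on which Galanti et al. (2026) build. Their cumulative error is polylogarithmic in $T$ and in a condition number $Q_\star$ of a linear observer for the discretized system, with further factors for spectral gaps. They control $\log Q_\star$ through the number of marginally stable complex modes of a linearization. This number is not bounded in terms of $d$, since even a planar rotation with a Lipschitz observation can excite infinitely many harmonics.

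Their bound is better than ours on well-conditioned instances. Ours covers the whole class and is optimal over it. We know of no earlier minimax rate for this class.

#### 1.3.2. Recurrence and nonexpansive maps

Nonexpansive maps act isometrically on their limit sets (Edelstein 1964, Dafermos and Slemrod 1973), but convergence to those sets can be arbitrarily slow. Forecasting from near returns goes back to Lorenz (1969). Boshernitzan (1993) and Popovich (2026) quantify return times in terms of the dimension of the space being explored. We bound the dimension that a trajectory can explore during its transient.

Our proof borrows the variational principle of Ekeland (1974) and Caristi (1976), almost invariant weights of the kind used for Bohr sets (Bourgain 1999), and the eigengap argument of Davis and Kahan (1970).

#### 1.3.3. Adaptive filtering

Comparing a fitted filter with an oracle filter by commuting the two is an idea of Goldenshluger and Nemirovski (1997). Our second algorithm is exponentiated gradient (Kivinen and Warmuth 1997) with self-confident tuning (Auer et al. 2002). Our noisy lower bound uses Assouad's method (see Tsybakov 2009). These tools are standard, and the new ingredient is the recurrence theorem that makes them optimal here.

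## 2. Problem setting and preliminaries

### 2.1. Nonexpansive prediction setting

Fix $d\ge2$ and let $D=\lfloor d/2\rfloor+1$. For $t=0,1,\dots$, the system evolves as
$$x_{t+1}=h(x_t),\qquad y_t=g(x_t),\qquad r_t=y_t+\xi_t .$$
The forecaster knows none of $h$, $g$ or $x_0$. After seeing $r_0,\dots,r_{t-1}$, it outputs a possibly randomized prediction $\hat y_t$. Its cumulative error is
$$\mathcal R(T)=\sum_{t=0}^{T-1}\mathbb E(\hat y_t-y_t)^2 .$$
Vector norms are Euclidean, $\|\cdot\|_F$ is the Frobenius norm, and $P_E$ is orthogonal projection onto $E$. Positive constants $c_d,C_d$ depend only on $d$.

### 2.2. Assumptions

**Assumption 1.** *The states lie in a subset $\mathcal X$ of the unit ball of $\mathbb R^d$, and $h:\mathcal X\to\mathcal X$ is 1-Lipschitz.*

We use this assumption only through boundedness and the fact that
$$\nu_t(j):=\|x_{t+j}-x_t\|\quad\text{is nonincreasing in }t\text{ for every lag }j\ge0. \tag{1}$$

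**Assumption 2.** *The map $g:\mathcal X\to[-1,1]$ is 1-Lipschitz.*

No observability is required. Up to scaling, Assumptions 1 and 2 are the model of Dogariu et al. (2026) with scalar observations.

**Assumption 3.** *Given the past and the forecaster's randomness, $\xi_t$ has mean zero and variance at most $\sigma^2\le1$. Also $|\xi_t|\le1$.*

The noiseless case is $\sigma=0$.

## 3. Recurrence in the nonexpansive setting

This section establishes the geometric result behind both forecasters. Here and in later sections the text outlines each argument, and Appendix A gives the full proof.

**Theorem 1.** *Under Assumption 1, for every integer $n\ge1$ and every $\varepsilon\in(0,1]$:*

*(a) the set $\{x_n,\dots,x_{2n}\}$ is a union of at most $C_d\varepsilon^{-D}$ sets of diameter at most $\varepsilon$;*

*(b) at least $c_d\,n\,\varepsilon^D$ lags $k\in\{0,\dots,n\}$ satisfy $\nu_n(k)\le\varepsilon$.*

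The difficulty is that a trajectory can be very thin in some directions. There, nearly preserving distances forces closeness to an isometry only with a square-root loss, which would spoil the exponent. We therefore treat the thick directions first, restrict to lags that hardly move them, and magnify what remains.

**Definition 1.** A *gauge* is an even, subadditive function $\ell:\mathbb Z\to[0,\infty)$ with $\ell(0)=0$. Write $B_\ell(b)=\{j:\ell(j)\le b\}$, and measure diameters in $\mathbb Z$ by $\ell(j-k)$. The gauge has *growth* $(\Gamma,p)$ if, for all $0<a\le b$, the ball $B_\ell(b)$ is a union of at most $\Gamma(b/a)^p$ sets of diameter at most $a$.

We seek a gauge with growth exponent $D$ that dominates $\nu_n$. The next definition records partial progress, in which only the motion within a subspace is controlled.

**Definition 2.** Fix a real time scale $N>0$. A *chart with constant $\Gamma\ge1$* consists of a subspace $E\subseteq\mathbb R^d$, a gauge $\ell$, an integer $t_0\in[0,\Gamma N]$, a radius $R\in(0,\Gamma]$ and a real function $\Phi$ on the times $t\ge t_0$, such that:

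- **(C1)** $\ell$ has growth $(\Gamma,1+\lfloor\dim E/2\rfloor)$, and $|j|/N\le\ell(j)\le\Gamma(1+|j|/N)$ for all $j$;
- **(C2)** $\nu_{t_0}(j)\le\max\{\ell(j),R\}$ for all $j\ge0$;
- **(C3)** $\|P_E(x_{t+j}-x_t)\|\le\ell(j)+\Phi(t)-\Phi(t+j)$ whenever $j\ge0$, $t\ge t_0$ and $\ell(t-t_0)\le R$;
- **(C4)** $\Phi(t)\ge\Phi(t_0)-\ell(t-t_0)-R/4$ for all $t\ge t_0$.

Two lemmas allow us to enlarge $E$. The first shows that a nonexpansive map which nearly preserves two moments is nearly orthogonal in the thick directions.

**Lemma 1.** *Let $\mathcal S\subset\mathbb R^d$ be finite, and let $\varphi:\mathcal S\to\mathbb R^d$ be 1-Lipschitz with $\|z\|,\|\varphi(z)\|\le\beta$ on $\mathcal S$. Let $Z$ be a mean-zero random point of $\mathcal S$. Suppose its covariance $\Sigma$ has orthonormal eigenvectors $v_i$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, with $\lambda_q-\lambda_{q+1}\ge1$ for some $q\le d$, where $\lambda_{d+1}=0$. Put $u(z)=(\lambda_i^{-1/2}\langle v_i,z\rangle)_{i\le q}$. If*
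$$\|\mathbb E\varphi(Z)\|\le\delta,\qquad\|\mathbb E\varphi(Z)\varphi(Z)^\top-\Sigma\|_F\le\delta,$$
*then some orthogonal $q\times q$ matrix $W$ satisfies, for every $z\in\mathcal S$,*
$$\|u(\varphi(z))-Wu(z)\|\le\beta\big(\|z\|^2-\|\varphi(z)\|^2\big)+C(d,\beta)\,\delta .$$

All changes in squared distance have the same sign, so their average controls their absolute value. This keeps the error linear in $\delta$. The second lemma explains the factor of one half in $D$.

**Lemma 2.** *Let $\delta>0$ and $\kappa\ge1$. Let $\mathcal W$ be a finite family of real orthogonal $q\times q$ matrices such that, for all $U,V\in\mathcal W$ and all $n\ge1$,*
$$\|U^nV^n-V^nU^n\|_F\le n\delta,\qquad\|U-I\|_F\le\kappa\delta .$$
*Then $\mathcal W$ is a union of at most $C_q\kappa^{\lfloor q/2\rfloor}$ sets of Frobenius diameter at most $C_q\delta$.*

The hypothesis on powers makes the family diagonal in a common basis, up to $O(\delta)$. Each member is then described by at most $\lfloor q/2\rfloor$ angles.

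**Proposition 1.** *For every $d$ and $\Gamma$ there is $\Gamma'=\Gamma'(d,\Gamma)$ such that any chart with constant $\Gamma$ yields one of the following:*

*(a) a time $t_1\le\Gamma'N$ with $\nu_{t_1}(j)\le\Gamma'\ell(j)$ for all $j\ge0$;*

*(b) a chart with constant $\Gamma'$ whose subspace has larger dimension.*

We locate the largest scale at which the gauge fails to control the motion. At that scale the trajectory is much thicker in some subspace $F$ than in $E$. Lemma 1 makes the time shifts nearly orthogonal on $F$. Because shifts commute, Lemma 2 shows that adding $F$ to $E$ raises the growth exponent by at most $\lfloor\dim F/2\rfloor$.

To obtain Theorem 1, start from $E=\{0\}$ and $\ell(j)=|j|/N$, which has growth exponent one. The subspace can grow at most $d$ times, so alternative (a) eventually occurs.

## 4. Prediction in the noiseless setting

### 4.1. Algorithm description

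The forecaster finds the lag that best explains the recent past and copies the observation at that lag. Round $t$ takes $O(t^2)$ operations.

> **Algorithm 1 (Lag matching).** Predict $0$ for $t<3$. For $t\ge3$:
> 1. Set $n=\lfloor t/3\rfloor$.
> 2. Choose $\hat k\in\{1,\dots,n\}$ to minimize $\max_{1\le i\le n}|r_{t-i}-r_{t-i-k}|$ over $k$.
> 3. Predict $\hat y_t=r_{t-\hat k}$.

### 4.2. Error analysis

**Theorem 2.** *Under Assumptions 1 and 2 with $\sigma=0$, Algorithm 1 satisfies $|\hat y_t-y_t|\le C_d\,t^{-1/D}$ for every $t\ge1$.*

The selected lag need not match the hidden state. It does commute with a lag that matches the state, and this transfers its past accuracy to the present. For the lower bound we use a slowly damped rotation.

**Proposition 2.** *Let $T\ge1$ and $\varepsilon_0=T^{-1/D}/4$. There are a linear system satisfying Assumption 1 and points $p_0,\dots,p_T$ of the torus $(\mathbb R/\mathbb Z)^D$ such that, in the maximum metric and for all distinct $s,t\le T$,*
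$$\operatorname{dist}(p_s,p_t)\ge\varepsilon_0,\qquad\|x_s-x_t\|\ge\operatorname{dist}(p_s,p_t)/(2\sqrt d).$$

The phases provide $\lfloor d/2\rfloor$ coordinates and the decaying amplitude provides one more. An observation map can then place independent signs on the states.

**Theorem 3.** *For every forecaster and every $t\ge1$, some noiseless system satisfying Assumptions 1 and 2 has $\mathbb E(\hat y_t-y_t)^2\ge c_d\,t^{-2/D}$.*

Theorems 2 and 3 immediately give the dynamic learnability complexity, in the sense of Hazan et al. (2025).

**Corollary 1.** *For noiseless systems satisfying Assumptions 1 and 2, the optimal burn-in time for squared error $\varepsilon$ is $\Theta_d(\varepsilon^{-D/2})$ as $\varepsilon\to0$.*

## 5. Inclusion of observation noise

### 5.1. Averaging algorithm

With noise, the forecaster must average over many good lags. Theorem 1(b) guarantees that enough of them exist. The following procedure learns the weights with $O(t)$ operations in round $t$.

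> **Algorithm 2 (Lag averaging).** Predict $0$ for $t<2$. For each $n=1,2,4,\dots$, reset $G_1=\dots=G_n=0$ and $V=16$. Then for $t=2n,\dots,4n-1$:
> 1. Set $\eta_t=\sqrt{\log(2n)/V}$, and form probabilities $w_{t,k}\propto e^{-\eta_tG_k}$.
> 2. Predict $\hat y_t=\sum_{k=1}^nw_{t,k}\,r_{t-k}$.
> 3. With $e_t=\hat y_t-r_t$, add $e_tr_{t-k}$ to each $G_k$ and add $e_t^2$ to $V$.

### 5.2. Error analysis

Define $\Psi(T,\sigma)=T^{1-2/D}+\sigma^{4/(D+2)}T^{D/(D+2)}$.

**Theorem 4.** *Under Assumptions 1–3, for every $T\ge2$, Algorithm 2 satisfies*
$$\mathcal R(T)\le C_d\big(\Psi(T,\sigma)+\sigma\sqrt{T\log T}+\log^2T\big).$$

The uniform average over good lags has bias at most $\varepsilon$ and variance of order $\sigma^2/(n\varepsilon^D)$. Optimizing $\varepsilon$ gives $\Psi$. The other two terms pay for learning the weights.

**Theorem 5.** *For every forecaster, $T\ge2$ and $\sigma\in[0,1]$, some system satisfying Assumptions 1–3 has $\mathcal R(T)\ge c_d\Psi(T,\sigma)$.*

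The proof groups the states of Proposition 2 into cells small enough that the noise hides the sign assigned to each cell. For $D\ge3$ we have $1-2/D\ge1/3$, $D/(D+2)\ge3/5$ and $\sigma\le\sigma^{4/(D+2)}$, so $\Psi$ dominates the other terms of Theorem 4.

**Corollary 2.** *The minimax cumulative error is $\Theta_d(\Psi(T,\sigma))$ for $d\ge4$. For $d=2,3$, it is of order $1+\sigma\sqrt T$ up to logarithmic factors.*

## 6. Managerial implications

First, an analyst who needs only worst-case one-step accuracy gains nothing in rate by identifying the system. Convex combinations of past readings are already optimal.

Second, our lower bounds use one fixed linear transition map and initial state for each horizon. They hold even if the analyst knows the entire state trajectory. In the worst case, the unknown observation map alone accounts for the rate.

## 7. Extensions and limitations

1. The constants in our upper bounds grow very rapidly with $d$. The results identify the rates for fixed $d$, and we have not evaluated the algorithms numerically.

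2. Transitions are deterministic and autonomous. Process noise or arbitrary control inputs can break property (1).

3. The noisy guarantee is cumulative rather than uniform in time. A logarithmic gap in the cumulative error remains for $d=2,3$.

## 8. Conclusion

Nonexpansiveness turns one near return of the state into a lag that remains accurate forever. We counted these lags and found that a $d$-dimensional system behaves like one with $\lfloor d/2\rfloor$ phases and one slow clock. This determines the optimal burn-in time without noise and the minimax cumulative error with noise.

# E-Companion and Appendices

## Appendix A. Proofs of results in the text

### Proof of Lemma 1

Implied constants depend only on $d$ and $\beta$. Set
$$Y=\varphi(Z),\qquad b(z)=\|z\|^2-\|\varphi(z)\|^2,\qquad\gamma(z)=\langle\varphi(z),Y\rangle-\langle z,Z\rangle .$$
The moment hypotheses give $\mathbb Eb(Z)=O(\delta)$, and $\mathbb E\gamma(z)=O(\delta)$ for each fixed $z\in\mathcal S$. Since $\varphi$ is 1-Lipschitz,
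$$\Delta(z):=\|z-Z\|^2-\|\varphi(z)-Y\|^2=b(z)+b(Z)+2\gamma(z)\ge0 .$$
Taking expectations, $0\le\mathbb E\Delta(z)=b(z)+O(\delta)$. Hence $|b(z)|\le b(z)+O(\delta)$ on $\mathcal S$, and so $\mathbb E|b(Z)|=O(\delta)$. It follows that
$$\mathbb E|\gamma(z)|\le\tfrac12\big(\mathbb E\Delta(z)+|b(z)|+\mathbb E|b(Z)|\big)\le b(z)+O(\delta).$$
Let $M=\mathbb EYZ^\top$. Since $\mathbb E[Y\gamma(z)]=(\mathbb EYY^\top)\varphi(z)-Mz$, we obtain
$$\|\Sigma\varphi(z)-Mz\|\le\beta b(z)+O(\delta)\qquad(z\in\mathcal S). \tag{2}$$
Averaging (2) over the law of $Z$ gives
$$\Sigma M-M\Sigma=\mathbb E[(\Sigma Y-MZ)Z^\top]=O(\delta).$$
In the basis $(v_i)$ this says $(\lambda_i-\lambda_k)M_{ik}=O(\delta)$. Thus $M_{ik}=O(\delta)$ whenever $i\le q<k$.

Keep the first $q$ coordinates in (2), and multiply coordinate $i$ by $\lambda_i^{-3/2}\le1$. With the bounded matrix $\widetilde W=(\lambda_i^{-3/2}M_{ik}\lambda_k^{1/2})_{i,k\le q}$, this yields
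$$\|u(\varphi(z))-\widetilde Wu(z)\|\le\beta b(z)+O(\delta).$$
In particular $\mathbb E\|u(Y)-\widetilde Wu(Z)\|=O(\delta)$. Both vectors are bounded and $\mathbb Eu(Z)u(Z)^\top=I$, so
$$\widetilde W\widetilde W^\top=\mathbb Eu(Y)u(Y)^\top+O(\delta)=I+O(\delta).$$
Every singular value $s$ of $\widetilde W$ therefore has $|s-1|\le|s^2-1|=O(\delta)$. Replacing all singular values by one gives the required $W$. ∎

### Proof of Lemma 2

Write $[U,V]=UV-VU$. Implied constants depend only on $q$.

*Claim.* If a finite family of complex unitary $q\times q$ matrices satisfies $\|[U^n,V^n]\|_F\le n\delta$ for all members and all $n\ge1$, then in some orthonormal basis every member is within $O(\delta)$ of a diagonal unitary matrix.

We use induction on $q$. Let $\theta\in[0,\pi]$ be the largest arc distance between two eigenvalues of a single member, and let $U_0$ attain it. If $\theta=0$, which includes the case $q=1$, all members are scalar. Otherwise take $n=\lfloor\pi/\theta\rfloor\ge\pi/(2\theta)$. Unit complex numbers $\zeta,\zeta'$ at arc distance $\alpha\le\theta$ satisfy
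$$|\zeta^n-\zeta'^n|=2\sin(n\alpha/2)\ge2n\alpha/\pi\ge|\zeta-\zeta'|/\theta .$$
Working in an eigenbasis of a member $U$, we get $\|[U,H]\|_F\le\theta\|[U^n,H]\|_F$ for every matrix $H$. Two applications give, for every member $V$,
$$\|[U_0,V]\|_F\le\theta^2n\delta\le\pi\theta\delta .$$

The spectrum of $U_0$ splits into two nonempty parts at arc distance at least $\theta/q$. Otherwise any two eigenvalues would be joined by fewer than $q$ steps, each shorter than $\theta/q$, contradicting the choice of $\theta$. In the corresponding orthogonal splitting of $\mathbb C^q$, the last display shows that the off-diagonal blocks of every $V$ are $O(\delta)$.

Each diagonal block $V'$ then has $V'^*V'=I+O(\delta)$, so it is within $O(\delta)$ of a unitary matrix. Thus $V$ is within $O(\delta)$ of a block-diagonal unitary matrix $\widetilde V$, and $\|V^n-\widetilde V^n\|_F=O(n\delta)$ for all $n$. Each of the two families of blocks satisfies the hypothesis with $O(\delta)$ in place of $\delta$. Induction proves the claim.

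Now let $U\in\mathcal W$. Its spectrum consists of pairs $e^{\pm i\theta_1},\dots,e^{\pm i\theta_p}$ with $p\le\lfloor q/2\rfloor$, together with eigenvalues $\pm1$. Since $\|U-I\|_F\le\kappa\delta$, we may take $0\le\theta_l\le\pi\kappa\delta/2$.

The Hoffman–Wielandt (1953) theorem states that the eigenvalues of two normal matrices can be ordered so that the Euclidean distance between the two lists is at most the Frobenius distance between the matrices. Hence, in the basis of the claim, $U$ is within $O(\delta)$ of a diagonal matrix listing its own eigenvalues in some order.

Classify $U$ by $p$, the real eigenvalues, this order, and the integers $\lfloor\theta_l/\delta\rfloor$. There are $O(\kappa^{\lfloor q/2\rfloor})$ classes, each of diameter $O(\delta)$. ∎

### Proof of Proposition 1

Throughout, $C$ depends only on $d$ and $\Gamma$. Set
$$\Lambda=2^{D+2}\Gamma,\qquad K=96d\Lambda,\qquad\beta=5K\Lambda .$$

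**Step 1: Choosing a time and a scale.** For $t\ge t_0$, define
$$\rho(t)=\min\{s\ge0:\ \nu_t(j)\le K\max\{\ell(j),s\}\text{ for all }j\ge0\}.$$
By (1), $\rho$ is nonincreasing. By (C2), $\rho(t_0)\le R/K$. Let $t_1\ge t_0$ minimize
$$\Phi(t)+16\Lambda\rho(t)+2\ell(t-t_0).$$
By (C4) this objective is at least $\Phi(t_0)-R/4+\ell(t-t_0)$, which tends to infinity. So a minimizer exists, and comparison with $t_0$ gives
$$\ell(t_1-t_0)\le R/4+16\Lambda R/K\le R/2 .$$
In particular $t_1\le2\Gamma N$. Comparison with $t_1+j$ and subadditivity give, for all $j\ge0$,
$$\Phi(t_1)-\Phi(t_1+j)+16\Lambda\big(\rho(t_1)-\rho(t_1+j)\big)\le2\ell(j). \tag{3}$$
Combining (3) with (C3) at $t_1$,
$$\|P_E(x_{t_1+j}-x_{t_1})\|+16\Lambda\big(\rho(t_1)-\rho(t_1+j)\big)\le3\ell(j). \tag{4}$$
Write $\rho_1=\rho(t_1)\le R/K$. If $\rho_1=0$, alternative (a) holds. Assume from now on that $\rho_1>0$.

**Step 2: An almost invariant distribution on times.** Consider the finite set
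$$\mathcal T=\{t\ge t_1:\ \ell(t-t_1)\le2\Lambda\rho_1\}.$$
Every $t\in\mathcal T$ has $\ell(t-t_0)\le R/2+2\Lambda R/K\le R$, so (C3) applies at $t$. The definition of $\rho_1$ and (4) give, for $t\in\mathcal T$,
$$\|x_t-x_{t_1}\|\le2K\Lambda\rho_1,\qquad\|P_E(x_t-x_{t_1})\|\le6\Lambda\rho_1,\qquad\rho(t)\ge\tfrac58\rho_1. \tag{5}$$
Let $t'=\max\mathcal T$. Since $\rho_1/2<\rho(t')\le\rho_1$, some $j^*\ge0$ satisfies
$$K\max\{\ell(j^*),\rho_1/2\}<\nu_{t'}(j^*)\le K\max\{\ell(j^*),\rho_1\}.$$
Together with (1), this implies
$$\ell(j^*)<\rho_1,\qquad\nu_t(j^*)>K\rho_1/2\quad(t\in\mathcal T). \tag{6}$$

Let $i_0=\max B_\ell(\Lambda\rho_1)$, and define a probability distribution on $\mathbb Z$ by
$$\mu(t)\propto\big(\Lambda\rho_1-\ell(t-t_1-i_0)\big)_+ .$$
By evenness and subadditivity, its support lies in $\mathcal T$. A shift by $j$ changes at most $2|B_\ell(\Lambda\rho_1)|$ unnormalized weights, each by at most $\ell(j)$. The total weight is at least $\frac12\Lambda\rho_1|B_\ell(\Lambda\rho_1/2)|$. By (C1), $|B_\ell(b)|\le2^D\Gamma|B_\ell(b/2)|$ for every $b>0$. Our choice of $\Lambda$ therefore gives
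$$\sum_t|\mu(t+j)-\mu(t)|\le\ell(j)/\rho_1\qquad(j\in\mathbb Z). \tag{7}$$

**Step 3: New directions.** Put $\bar x=\sum_t\mu(t)x_t$ and $z_t=(x_t-\bar x)/\rho_1$. Let $\Sigma=\sum_t\mu(t)z_tz_t^\top$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and $\lambda_{d+1}=0$.

By (6) and (7), $\sum_t\min\{\mu(t),\mu(t+j^*)\}\ge1/2$. The triangle inequality and (6) then give
$$2\sum_t\mu(t)\|z_t\|\ge\sum_t\min\{\mu(t),\mu(t+j^*)\}\,\|z_{t+j^*}-z_t\|\ge K/4 .$$
Hence $\lambda_1\ge\operatorname{tr}\Sigma/d\ge K^2/(64d)$. The $d$ consecutive gaps sum to $\lambda_1$, so some $q\in\{1,\dots,d\}$ has
$$\lambda_q-\lambda_{q+1}\ge K^2/(64d^2)=144\Lambda^2 .$$
Let $F$ be the span of the top $q$ eigenvectors. For a unit vector $v\in E$, (5) gives
$$144\Lambda^2\|P_Fv\|^2\le v^\top\Sigma v\le36\Lambda^2 .$$
Thus $|\langle e,f\rangle|\le\frac12\|e\|\|f\|$ for $e\in E$ and $f\in F$, which implies $\max\{\|e\|,\|f\|\}\le2\|e+f\|$. So $E'=E+F$ has dimension $\dim E+q$.

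For any $v\in\mathbb R^d$, write $P_{E'}v=e+f$. Then $\|P_{E'}v\|^2=\langle P_Ev,e\rangle+\langle P_Fv,f\rangle$, and therefore
$$\|P_{E'}v\|\le2\|P_Ev\|+2\|P_Fv\|. \tag{8}$$

**Step 4: Shifts are nearly orthogonal on $F$.** Let $u$ be the map of Lemma 1 for this $\Sigma$ and $q$. Put
$$u_t=u(z_t),\qquad\psi(t)=\beta\min\{\|z_t\|^2,\beta^2\}.$$
Note that $\|u_t\|\le\|z_t\|$. Fix $j\ge0$ with $\ell(j)\le\rho_1$. For $t\in\mathcal T$ we have $\|z_t\|\le4K\Lambda$ by (5), and $\|z_{t+j}-z_t\|\le K$. So both points have norm at most $\beta$.

By (1), the map $z_t\mapsto z_{t+j}$ is well defined and 1-Lipschitz on $\{z_t:t\in\mathcal T\}$. By (7), it meets the moment hypotheses of Lemma 1 under $\mu$, with $\delta=\beta^2\ell(j)/\rho_1$. We obtain an orthogonal matrix $W_j$ with
$$\|u_{t+j}-W_ju_t\|\le\psi(t)-\psi(t+j)+C\ell(j)/\rho_1\qquad(t\in\mathcal T). \tag{9}$$

Define $\Xi:\mathbb Z\to\mathbb R^q$ by $\Xi(t)=\mu(t)u_t$ on the support of $\mu$, and zero elsewhere. For such functions write $\|\Xi\|_1=\sum_t\|\Xi(t)\|$ and $(S_j\Xi)(t)=\Xi(t+j)$. Matrices act pointwise. We claim that
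$$\|S_j\Xi-W_j\Xi\|_1\le C\ell(j)/\rho_1. \tag{10}$$
Indeed, the left side is at most
$$\beta\sum_t|\mu(t+j)-\mu(t)|+\sum_t\mu(t)\|u_{t+j}-W_ju_t\| .$$
Apply (7) to the first sum and (9) to the second. By (7), the terms involving $\psi$ contribute at most $\beta^3\ell(j)/\rho_1$. This proves (10).

For $j>0$ with $\ell(j)>\rho_1$, set $W_j=I$. For all $j>0$, set $W_{-j}=W_j^{-1}$. Then (10) holds for every $j\in\mathbb Z$, because $\|\Xi\|_1\le\beta$ and because shifts and orthogonal matrices are commuting isometries of $\|\cdot\|_1$.

For a real $q\times q$ matrix $H$, we have $\sum_t\mu(t)\|Hu_t\|^2=\|H\|_F^2$, and $\|Hu_t\|\le\beta\|H\|_F$ on the support of $\mu$. Consequently
$$\|H\|_F/\beta\le\|H\Xi\|_1\le\|H\|_F. \tag{11}$$
By telescoping (10), $S_j^nS_k^n\Xi$ is within $Cn(\ell(j)+\ell(k))/\rho_1$ of $W_k^nW_j^n\Xi$. The same holds with $j$ and $k$ exchanged. Since shifts commute, (11) gives
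$$\|W_j^nW_k^n-W_k^nW_j^n\|_F\le Cn\big(\ell(j)+\ell(k)\big)/\rho_1\qquad(n\ge1). \tag{12}$$

**Step 5: The new gauge.** Define
$$\tilde\ell(j)=\ell(j)+\rho_1\|S_j\Xi-\Xi\|_1 .$$
This is a gauge, and $\ell\le\tilde\ell\le\ell+C$. By (10) and (11),
$$\|W_j-I\|_F\le C\tilde\ell(j)/\rho_1. \tag{13}$$

Fix $0<a\le b$. By (C1), the ball $B_{\tilde\ell}(b)\subseteq B_\ell(b)$ splits into at most $\Gamma(b/a)^{1+\lfloor\dim E/2\rfloor}$ pieces of $\ell$-diameter at most $a$. After subtracting one of its own elements, each piece lies in
$$J=B_\ell(a)\cap B_{\tilde\ell}(2b).$$
By (12) and (13), Lemma 2 applies to $\{W_j:j\in J\}$ with $\delta=Ca/\rho_1$ and $\kappa=Cb/a$. It splits $J$ into at most $C(b/a)^{\lfloor q/2\rfloor}$ classes, within which $\|W_j-W_k\|_F\le Ca/\rho_1$. For $j,k$ in one class, (10) and (11) give
$$\tilde\ell(j-k)=\ell(j-k)+\rho_1\|S_j\Xi-S_k\Xi\|_1\le Ca .$$
Replace $a$ by $a/C$, and use $\lfloor\dim E/2\rfloor+\lfloor q/2\rfloor\le\lfloor\dim E'/2\rfloor$. We conclude that $\tilde\ell$ has growth $(C,1+\lfloor\dim E'/2\rfloor)$.

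**Step 6: The new chart.** We claim that for all $t\in\mathcal T$ and $j\ge0$,
$$\|P_F(x_{t+j}-x_t)\|\le\beta\rho_1\big(\psi(t)-\psi(t+j)\big)+C\tilde\ell(j). \tag{14}$$

*Case 1: $\ell(j)\le\rho_1$.* Since $\lambda_1\le\beta^2$, the left side is at most $\beta\rho_1\|u_{t+j}-u_t\|$. Now apply (9) and (13).

*Case 2: $\ell(j)>\rho_1$.* The left side is at most $K\ell(j)$. The term involving $\psi$ is at least $-\beta^4\rho_1\ge-\beta^4\ell(j)$.

For a sufficiently large $C_*=C_*(d,\Gamma)$, take the subspace $E'$, the time $t_1$, and
$$\ell'=C_*\tilde\ell,\qquad R'=C_*\rho_1,\qquad\Phi'=2\Phi+2\beta\rho_1\psi .$$
We have $t_1\le2\Gamma N$ and $0<R'\le C_*\Gamma$. The four conditions hold as follows.

- (C1) follows from Step 5, since multiplying a gauge by a constant preserves its growth.
- (C2) follows from the definition of $\rho_1$ once $C_*\ge K$.
- For (C3), any $t\ge t_1$ with $\ell'(t-t_1)\le R'$ lies in $\mathcal T$. Combine (8), (14) and the old (C3).
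- For (C4), inequality (3) gives $\Phi'(t)\ge\Phi'(t_1)-4\ell(t-t_1)-2\beta^4\rho_1$ for $t\ge t_1$. This suffices once $C_*\ge8\beta^4$.

All constants depend only on $d$ and $\Gamma$, so alternative (b) holds. ∎

### Proof of Theorem 1

For any $N>0$, the choices $E=\{0\}$, $\ell(j)=|j|/N$, $t_0=0$, $R=2$ and $\Phi=0$ form a chart with constant $3$. Alternative (b) of Proposition 1 can occur at most $d$ times. Hence there is $C_0=C_0(d)\ge1$ such that, for every $N$, some time $t_1\le C_0N$ and some gauge $\ell$ of growth $(C_0,D)$ satisfy
$$\nu_{t_1}(j)\le C_0\ell(j),\qquad\ell(j)\le C_0(1+j/N)\qquad(j\ge0).$$

Take $N=n/C_0$. Then $t_1\le n$ and $\{0,\dots,n\}\subseteq B_\ell(C_0+C_0^2)$. So $\{0,\dots,n\}$ splits into at most $C_d\varepsilon^{-D}$ sets of $\ell$-diameter at most $\varepsilon/C_0$. If $j\le k$ lie in one set, then (1) gives
$$\|x_{n+k}-x_{n+j}\|\le\nu_n(k-j)\le\nu_{t_1}(k-j)\le\varepsilon .$$
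This proves (a). For (b), take the largest set and subtract its least element from each of its members. ∎

### Proof of Theorem 2

Rounds $t<3$ have error at most $1$. For $t\ge3$, let $n=\lfloor t/3\rfloor$ and $\varepsilon=(2/(c_dn))^{1/D}$, with $c_d$ from Theorem 1. We show that the error is at most $3\varepsilon$. This is trivial if $\varepsilon>1$.

Otherwise Theorem 1(b) gives a lag $k\in\{1,\dots,n\}$ with $\nu_n(k)\le\varepsilon$. By (1) and Assumption 2, $|y_{s+k}-y_s|\le\varepsilon$ for all $s\ge n$. Since $t-2n\ge n$, the objective of Algorithm 1 is at most $\varepsilon$ at $k$, and hence at $\hat k$. Using its term $i=k$ for the middle difference,
$$|y_t-y_{t-\hat k}|\le|y_t-y_{t-k}|+|y_{t-k}-y_{t-k-\hat k}|+|y_{t-k-\hat k}-y_{t-\hat k}|\le3\varepsilon .\qquad∎$$

### Proof of Proposition 2

Let $m=D-1$. For $\omega\in(\mathbb R/\mathbb Z)^m$, put $p_t=(t/(2T),t\omega)$. Separation fails only if some integer $1\le k<2T\varepsilon_0$ has every coordinate of $k\omega$ within $\varepsilon_0$ of zero. For uniformly random $\omega$, this has probability at most
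$$2T\varepsilon_0(2\varepsilon_0)^m=2^{-D}<1 .$$
Fix an $\omega$ for which separation holds.

Identify $\mathbb C^m$ with a subspace of $\mathbb R^d$, and let $\alpha=1-1/(2T)$. Let $h$ multiply complex coordinate $l$ by $\alpha e^{2\pi i\omega_l}$ and send any remaining real coordinate to zero. Start from $x_0=m^{-1/2}(1,\dots,1)\in\mathbb C^m$.

For $s<t\le T$ we have $\alpha^t\ge1/2$, so
$$\|x_s-x_t\|\ge\alpha^s-\alpha^t\ge\frac{t-s}{4T}.$$
Also, for each $l$,
$$\|x_s-x_t\|\ge\frac{|e^{2\pi i(t-s)\omega_l}-1|}{2\sqrt m}\ge\frac{2\operatorname{dist}((t-s)\omega_l,\mathbb Z)}{\sqrt m}.$$
These two bounds give the second inequality of the proposition. ∎

### Proof of Theorem 3

Suppose sets $X_i\subset\mathbb R^d$ are at mutual distance at least $2a$, where $a\le1$. For signs $\zeta_i$ and $\gamma\in(0,1]$, define
$$g(x)=\gamma\sum_i\zeta_i\big(a-\operatorname{dist}(x,X_i)\big)_+ . \tag{15}$$
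At most one summand is nonzero at each point, and each summand is 1-Lipschitz. If different summands $i,i'$ are nonzero at $x,x'$, then
$$|g(x)-g(x')|\le2a-\operatorname{dist}(x,X_i)-\operatorname{dist}(x',X_{i'})\le\|x-x'\|.$$
So $g$ satisfies Assumption 2.

Take the system of Proposition 2. Use the singletons $\{x_0\},\dots,\{x_T\}$, with $a=\varepsilon_0/(4\sqrt d)$, $\gamma=1$ and independent uniform signs. For $s\le T$, the value $y_s=a\zeta_s$ is independent of $\hat y_s$. On average over the signs,
$$\mathbb E(\hat y_s-y_s)^2\ge a^2=T^{-2/D}/(256d). \tag{16}$$
Taking $s=T=t$, some choice of signs attains this bound. ∎

### Proof of Theorem 4

Fix an epoch $n$, truncated at the horizon if necessary. Sums over $t$ refer to this epoch. Put $L=\log(2n)$, $Q=\sum_te_t^2$ and $f_t=(e_tr_{t-k})_{k\le n}$. Since $|r_t|\le2$, we have $e_t^2\le16$ and $\|f_t\|_\infty\le2|e_t|$.

**Regret against fixed weights.** Define $M_\eta(G)=-\eta^{-1}\log\big(\frac1n\sum_ke^{-\eta G_k}\big)$. It is nonincreasing in $\eta$, vanishes at $G=0$, and is at most $\min_kG_k+L/\eta$. If $G$ is the vector held before round $t$, Hoeffding's lemma gives
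$$\langle w_t,f_t\rangle\le M_{\eta_t}(G+f_t)-M_{\eta_t}(G)+2\eta_te_t^2 .$$
The rates $\eta_t$ are nonincreasing, and $V\ge\sum_{s\le t}e_s^2$ in round $t$. Summing gives, for every probability vector $w$,
$$\sum_t\langle w_t-w,f_t\rangle\le\sqrt{L(16+Q)}+4\sqrt{LQ}.$$
Let $\hat y_t^w=\sum_kw_kr_{t-k}$. By convexity of the square,
$$Q-\sum_t(\hat y^w_t-r_t)^2\le10\sqrt{L(16+Q)} .$$

Write $\mathcal E=\sum_t\mathbb E(\hat y_t-y_t)^2$, and define $\mathcal E_w$ likewise for a deterministic $w$. By Assumption 3, both squared losses exceed these quantities in expectation by the same amount, $\sum_t\mathbb E\xi_t^2\le2n\sigma^2$. Jensen's inequality gives
$$\mathcal E\le\mathcal E_w+10\sqrt{L(16+\mathcal E+2n\sigma^2)} .$$
Since $10\sqrt{L\mathcal E}\le\mathcal E/2+50L$, there is an absolute constant $C$ with
$$\mathcal E\le2\mathcal E_w+C\big(L+\sigma\sqrt{nL}\big). \tag{17}$$

**Choice of weights.** Let
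$$\varepsilon=\max\big\{(2/(c_dn))^{1/D},\ (\sigma^2/n)^{1/(D+2)}\big\}.$$
If $\varepsilon>1$, then $n<2/c_d$ and the epoch contributes $O_d(1)$. Otherwise, Theorem 1(b) shows that $A=\{1\le k\le n:\nu_n(k)\le\varepsilon\}$ has at least $c_dn\varepsilon^D-1\ge c_dn\varepsilon^D/2$ elements.

Let $w$ be uniform on $A$. For $t\ge2n$ and $k\in A$, property (1) gives $|y_t-y_{t-k}|\le\varepsilon$. The noise terms are centered and uncorrelated, so
$$\mathcal E_w\le2n\big(\varepsilon^2+\sigma^2/|A|\big)\le C_d\Psi(n,\sigma).$$
Insert this into (17) and sum over dyadic $n\le T$. When $D=2$, the constant term of $\Psi$ contributes $O(\log T)$, which is absorbed by $\log^2T$. ∎

### Proof of Theorem 5

Zero noise is admissible for every $\sigma$. Summing (16) therefore gives a lower bound of $c_dT^{1-2/D}$.

Now let $\sigma>0$ and $M=\lceil(T/\sigma^2)^{1/(D+2)}\rceil$. The second term of $\Psi$ is at most $4T/M^2$, so it suffices to prove a lower bound of $c_dT/M^2$. If $M\ge1/\varepsilon_0$, the noiseless bound already does so. Assume $M<1/\varepsilon_0$.

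Take the system of Proposition 2. Divide the torus into half-open cubes of side $1/(2M)$, and group the cubes into $2^D$ classes by the parities of their coordinates. One class contains at least $T/2^D$ of the points $p_0,\dots,p_{T-1}$.

For each occupied cube $Q$ in this class, let $X_Q=\{x_t:t<T,\ p_t\in Q\}$. Distinct cubes of one class are at distance at least $1/(2M)$. So the sets $X_Q$ are at mutual distance at least $2a$, where $a=1/(8M\sqrt d)$. Define $g$ by (15), with independent uniform signs and $\gamma^2=8^{-D}/4$.

The sign $\zeta_Q$ affects $y_t$ only if $p_t$ is within $1/(4M)$ of $Q$. Such points lie in a cube of side $1/M$ and are $\varepsilon_0$-separated. Their number is at most
$$\big(1+1/(M\varepsilon_0)\big)^D\le8^DT/M^D .$$

Let the noise be independent with density $\phi(z)=\sigma^{-1}\cos^2(\pi z/(2\sigma))$ on $[-\sigma,\sigma]$. It satisfies Assumption 3. The function $\sqrt\phi$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2/(4\sigma^2)$. Hence
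$$\int\Big(\sqrt{\phi(z-b)}-\sqrt{\phi(z+b)}\Big)^2dz\le\pi^2b^2/\sigma^2 .$$
Squared Hellinger distance is subadditive over products. Flipping one sign therefore changes the law of $(r_0,\dots,r_{T-1})$ by squared Hellinger distance at most
$$\frac{8^DT}{M^D}\cdot\frac{\pi^2\gamma^2a^2}{\sigma^2}\le\frac14 ,$$
and hence by total variation distance at most $1/2$.

For $p_t\in Q$ we have $y_t=\gamma a\zeta_Q$. Fix all other signs. Every prediction $v$ satisfies $\frac12[(v-\gamma a)^2+(v+\gamma a)^2]\ge\gamma^2a^2$. Integrating against the common part of the two laws shows that the average squared error at time $t$ is at least $\gamma^2a^2/2$.

Summing over the at least $T/2^D$ such times gives an average cumulative error of at least $c_dT/M^2$. Some choice of signs attains this bound. ∎
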